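# A short proof that the feasibility problem can be solved in $O(mn\log(nU))$ time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a network with $n$ nodes, $m$ arcs and integer lower and upper bounds of absolute value at most $U$. Ghiyasvand (2011) proved that its feasibility can be decided in $O(mn\log(nU))$ time. We give a short, self-contained proof of this theorem by a different algorithm. A single linear-time procedure either finds a positive cut or halves the excess of a chosen node, and any excess that it raises stays below that half. Applying it to each node in turn halves the largest excess. No auxiliary network, maximum flow computation, distance label or scaling parameter is needed. The algorithm returns an integer feasible flow or a positive cut. For an infeasible network, the same procedure finds, within a factor of two and in the same time, the least uniform relaxation of the bounds that restores feasibility.

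*Keywords:* Network flows; Feasibility problem; Positive cut; Excess

## 1. Introduction

Let $G=(N,A)$ be a directed network with $n$ nodes and $m$ arcs. Each arc $i\to j$ has integer bounds $l_{ij}\le u_{ij}$, whose absolute values are at most the integer $U\ge1$. For nonnegative bounds, $U$ may be taken as the largest upper bound. We assume that there are no loops, parallel arcs or isolated nodes, so that $n/2\le m<n^2$. Arithmetic on $O(\log(nU))$-bit integers takes unit time. The *feasibility problem* asks whether some $x$ satisfies

$$\sum_j x_{ji}-\sum_j x_{ij}=0\quad\text{for all } i\in N,\qquad(\textit{conservation})\tag{1}$$

$$l_{ij}\le x_{ij}\le u_{ij}\quad\text{for all } i\to j\in A.\qquad(\textit{boundedness})\tag{2}$$

Such an $x$ is a *feasible flow*, and $G$ is *feasible* if it has one.

Ghiyasvand [1, Theorem 9] solved the problem in $O(mn\log(nU))$ time, improving the $O(m^2\log(nU))$ bound of [2]. His algorithm also estimates the cost of repairing an infeasible network. Each of its phases rounds the relaxed bounds and solves an auxiliary maximum flow problem, and the analysis quotes Hoffman's theorem [3] and the running time of the shortest augmenting path algorithm.

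The same bound follows from the phase I reduction [4] together with a scaling algorithm for maximum flow, such as those of Gabow [5], Ahuja and Orlin [6] or Fujishige [7]. Much faster algorithms exist, for example [8,9], but their proofs are far longer. Our concern here is the simplicity of the proof.

The simplest earlier proof known to us, and the closest to ours, goes through the scaling version of Fujishige's algorithm [7]. It has four parts:

1. Reduce the problem to a maximum flow problem with a new source and sink.
2. Starting from the source, list nodes whose residual capacity from earlier nodes is at least a common threshold $\alpha$. If the sink is listed, augment by $\alpha$ in a reverse scan of the list. Otherwise halve $\alpha$.
3. Bound the number of augmentations for each $\alpha$ by estimating the capacity of the cut left by the previous threshold.
4. Show that the final cut is minimum, and translate it back to $G$.

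We borrow the list and the reverse scan from part 2, and make two changes. The threshold of a node is *its own excess*, and the flow need not reach a sink: a node keeps whatever it cannot pass on. The first change makes an obstruction to the list a positive cut of $G$ itself. It also guarantees that a node which keeps flow ends with a small excess. Parts 1, 3 and 4 then disappear, and a phase is simply one call per node. The whole proof consists of Lemmas 1 and 2 and Theorem 3, and it quotes no earlier result.

Some other ingredients have precedents. Halving the largest excess is the idea of excess scaling [6], where it is achieved with distance labels. Matsuoka and Fujishige [10] combine maximum adjacency orderings with preflows. Our listing rule resembles Dhar's burning algorithm [11]. We have not found Lemma 2 in the literature.

Section 2 expresses the value of a cut in terms of excesses. Section 3 gives the framework of the algorithm, and Section 4 gives its procedure and proves the theorem. Section 5 contains an example, and Section 6 concludes.

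### 1.1. Applications of the feasibility problem

Suppose that node $i$ must have net inflow $d_i$, where the $d_i$ are integers with sum zero. Add a node $o$ and arcs $i\to o$ with both bounds equal to $d_i$. This gives a problem of the form (1)–(2), in which $U$ must also bound the $|d_i|$. A feasible flow is also the starting point of primal methods for the minimum cost flow problem [4].

## 2. Positive cuts and excesses

For a partition of $N$ into sets $L$ and $Z$, let $(L,Z)$ be the set of arcs from $L$ to $Z$. Write $x(L,Z)$, $l(L,Z)$ and $u(L,Z)$ for sums over this set. The *value* of the cut $(L,Z)$ is

$$V(L,Z)=l(L,Z)-u(Z,L),$$

and the cut is *positive* if $V(L,Z)>0$. The value is zero if $L$ or $Z$ is empty.

Let $x$ satisfy (2). The *excess* $e_i$ of node $i$ is the left side of (1). The excesses sum to zero. For $i\notin L$, the *residual capacity from $i$ to $L$* is

$$r(i,L)=\sum_{i\to j,\ j\in L}(u_{ij}-x_{ij})+\sum_{j\to i,\ j\in L}(x_{ji}-l_{ji})\ \ge 0.$$

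If $0\le a\le r(i,L)$, then node $i$ can *send $a$ units into $L$*. It scans its arcs to and from $L$, raising the flow on outgoing arcs and lowering it on incoming arcs as far as (2) allows, until the total change is $a$. This moves $a$ units of excess from $i$ to nodes of $L$. It preserves integrality when $a$ is an integer.

**Lemma 1.** *If $x$ satisfies (2) and $Z=N\setminus L$, then*

$$V(L,Z)=\sum_{i\in Z}\bigl(e_i-r(i,L)\bigr).\tag{3}$$

*In particular, a network with a positive cut is infeasible.*

**Proof.** Subtract the second of the following identities from the first:

$$\sum_{i\in Z}e_i=x(L,Z)-x(Z,L),$$

$$\sum_{i\in Z}r(i,L)=u(Z,L)-x(Z,L)+x(L,Z)-l(L,Z).$$

For a feasible flow all $e_i$ vanish, so (3) gives $V(L,Z)\le0$. □

## 3. The feasibility algorithm

The algorithm, shown in Fig. 1, maintains an integer vector $x$ that satisfies (2). A *phase* is one execution of its for loop.

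```
x := l;
while some node has positive excess do
    for each node s do
        if e_s > 0 then Halve(s), and stop if it returns a cut;
return x.
```

**Fig. 1.** The feasibility algorithm.

## 4. Halving the excess of a node

The procedure Halve is shown in Fig. 2. Throughout the procedure, $e_i$ denotes the excess at the start of the call.

```
1. L := the empty list;
   while some node i ≠ s outside L has e_i < r(i,L) do
       r_i := r(i,L), and append i to L;
2. if e_s > r(s,L) then return the cut (L, N \ L);
3. s sends q := ⌈e_s/2⌉ units into L;
   for each i in L, from last to first, do
       let a_i be the amount that i has received in this call;
       i sends min(a_i, r_i) units into the set of nodes before it.
```

**Fig. 2.** The procedure Halve($s$).

**Lemma 2.** *Let $x$ be an integer vector satisfying (2), and let $e_s>0$. In $O(m)$ time, Halve($s$) either returns a positive cut without changing $x$, or produces an integer vector satisfying (2) whose excesses $e'$ satisfy*

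$$e'_s\le e_s/2,\qquad\text{and}\qquad e'_i=e_i\ \text{ or }\ e'_i\le e_s/2\quad\text{for every } i.\tag{4}$$

**Proof.** After Step 1, every node $i\ne s$ outside $L$ has $e_i\ge r(i,L)$. If also $e_s>r(s,L)$, then the cut returned in Step 2 is positive by (3).

Otherwise $q\le e_s\le r(s,L)$, so $s$ can send $q$ units, and $e'_s=e_s-q\le e_s/2$. Regard $s$ as coming after all nodes of $L$. An arc is changed only by its later end, so the capacity $r_i$ is still available when $i$ has its turn.

Only the $q$ units sent by $s$ move, and they always move towards the front of the list. Thus each $i\in L$ receives $a_i\le q$ units, all before its turn. If $a_i\le r_i$, it passes them all on, and $e'_i=e_i$. If $a_i>r_i$, then, since $e_i<r_i$ and all quantities are integers,

$$e'_i=a_i+(e_i-r_i)\le q-1<e_s/2.$$

The remaining nodes are untouched. This proves (4).

For Step 1, keep the values $r(i,L)$ in counters, and update them by scanning the arcs at each appended node. The counters never decrease, so a node can be put in a queue when it first passes the test. Steps 1 and 3 each scan every arc at most twice, so the time is $O(m)$. □

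**Theorem 3.** *For integer bounds of absolute value at most $U$, the feasibility algorithm returns an integer feasible flow or a positive cut in $O(mn\log(nU))$ time. Hence it solves the feasibility problem within this time.*

**Proof.** A returned cut is positive by Lemma 2, and it proves infeasibility by Lemma 1. A returned $x$ has no positive excess. Its excesses sum to zero, so it is feasible.

Let $M>0$ be the largest excess at the start of a phase. By (4), no excess exceeds $M$ during the phase, so every excess that a call changes ends at most $M/2$. Each node has excess at most $M/2$ after its turn in the for loop, and therefore also at the end of the phase. Thus a completed phase at least halves the largest excess.

Initially the largest excess is at most $mU$, and it is always an integer. Hence there are at most $1+\log_2(mU)=O(\log(nU))$ phases. Each makes at most $n$ calls, and each call takes $O(m)$ time. □

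Theorem 3 also proves Hoffman's theorem [3] for integer bounds: a network without a positive cut is feasible.

We now recover the repair estimate of [1], which is not needed for Theorem 3. Following [1,2], the *$\delta$-network* has bounds $l_{ij}-\delta$ and $u_{ij}+\delta$, and its feasible flows are called *$\delta$-feasible*. For an infeasible network, the algorithm of [1] supplies a $\delta$-feasible flow for some $\delta$ of the form $U/2^k$. The next corollary finds the smallest such $\delta$. The exact least relaxation can be computed in the same time by the more involved algorithm of Iwano et al. [12].

**Corollary 4.** *If $G$ is infeasible, then in $O(mn\log(nU))$ time one can find a number $\delta=U/2^k$ with integer $k\ge0$, a $\delta$-feasible flow, and a positive cut of the $(\delta/2)$-network. In particular, $\delta$ is less than twice the least uniform relaxation that makes $G$ feasible.*

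**Proof.** Let $K$ be the least integer with $2^K>mU$, and start with $\delta=U/2^K<1/m$. By Theorem 3, $G$ has a cut of value at least $1$. In the $\delta$-network its value is at least $1-m\delta>0$, so that network is infeasible.

Run the algorithm on the $\delta$-network from $x=l$, measuring flow in units of $2^{-K}$ so that all data are integers. Whenever a call returns a cut, double $\delta$ and repeat the call. Doubling keeps $x$ within the bounds and changes no excess, so each phase still halves the largest excess. The initial excesses are at most $2^KmU\le2(mU)^2$ units, so there are $O(\log(nU))$ phases.

The zero flow is $U$-feasible, so there are at most $K$ doublings, each costing $O(m)$ time. There is at least one, since the first network is infeasible. The final $x$ is $\delta$-feasible, and the last cut returned is positive in the $(\delta/2)$-network. □

## 5. Example

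Take four nodes and the following arcs.

| Arc | $4\to1$ | $1\to2$ | $1\to3$ | $2\to4$ | $3\to4$ |
|---|---|---|---|---|---|
| $(l,u)$ | $(8,8)$ | $(0,5)$ | $(0,5)$ | $(0,3)$ | $(0,5)$ |

The initial excesses are $(8,0,0,-8)$. Halve(1) builds the list $4,2,3$. Node 1 sends four units, say all to node 2, which passes on three and keeps one. The excesses become $(4,1,0,-5)$.

Halve(2) builds the list $4,3,1$. Node 2 returns its unit to node 1, and the unit travels through node 3 to node 4. The first phase ends with excesses $(4,0,0,-4)$. The next three phases send $2$, $1$ and $1$ units along $1\to3\to4$. The result is the feasible flow $x_{41}=8$, $x_{12}=x_{24}=3$, $x_{13}=x_{34}=5$.

Now lower $u_{13}$ to $4$. The first call runs as before. In Halve(2), node 1 cannot join $L=\{4,3\}$, because $e_1=4=r(1,L)$. Since $e_2=1>0=r(2,L)$, the procedure returns the cut $(\{3,4\},\{1,2\})$. Its value is $l_{41}-u_{13}-u_{24}=8-4-3=1>0$.

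## 6. Conclusion

For integer bounds, the $O(mn\log(nU))$ bound of [1] follows from one identity and one linear-time procedure. The test $e_i<r(i,L)$ serves both outcomes of the procedure. Summed over the nodes outside the list, the reverse inequalities give a positive cut when $s$ is blocked. For a node in the list, the test bounds the excess that the node can be left with. The same procedure also gives a repair estimate that is within a factor of two of the least uniform relaxation.

## References

[1] M. Ghiyasvand, An $O(mn\log(nU))$ time algorithm to solve the feasibility problem, Appl. Math. Model. 35 (2011) 5276–5285.

[2] H. Salehi Fathabadi, M. Ghiyasvand, A new algorithm for solving the feasibility problem of a network flow, Appl. Math. Comput. 192 (2007) 429–438.

[3] A.J. Hoffman, Some recent applications of the theory of linear inequalities to extremal combinatorial analysis, in: R. Bellman, M. Hall (Eds.), Combinatorial Analysis, American Mathematical Society, 1960, pp. 113–127.

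[4] R.K. Ahuja, T.L. Magnanti, J.B. Orlin, Network Flows: Theory, Algorithms, and Applications, Prentice-Hall, 1993.

[5] H.N. Gabow, Scaling algorithms for network problems, J. Comput. Syst. Sci. 31 (1985) 148–168.

[6] R.K. Ahuja, J.B. Orlin, A fast and simple algorithm for the maximum flow problem, Oper. Res. 37 (1989) 748–759.

[7] S. Fujishige, A maximum flow algorithm using MA ordering, Oper. Res. Lett. 31 (2003) 176–178.

[8] L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, Maximum flow and minimum-cost flow in almost-linear time, J. ACM 72 (3) (2025) 1–103.

[9] Maximum flow and minimum-cost flow in near-linear time, preprint, arXiv:2612.21496, 2026.

[10] Y. Matsuoka, S. Fujishige, Practical efficiency of maximum flow algorithms using MA orderings, Technical Report METR 2004-27, University of Tokyo, 2004.

[11] D. Dhar, Self-organized critical state of sandpile automaton models, Phys. Rev. Lett. 64 (1990) 1613–1616.

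[12] K. Iwano, S. Misono, S. Tezuka, S. Fujishige, A new scaling algorithm for the maximum mean cut problem, Algorithmica 11 (1994) 243–255.
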